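# A SHARP CONDITION NUMBER THRESHOLD FOR MAXIMIZING THE SUM OF A GENERALIZED RAYLEIGH QUOTIENT AND A QUADRATIC FORM WITH RANDOM NUMERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Problem (P) asks for the maximum of $x^TBx/x^TWx+x^TDx$ on the unit sphere. We ask which denominators make (P) easy when $B$ and $D$ are large centered Wigner matrices with entrywise correlation $\rho\in[0,1]$ and the spectrum of $W$ has a limit without outliers. We compute the limit of the univariate function maximized by the branch-and-bound algorithm of Wang and Xia. Its possible shapes change at the condition number $\kappa_\rho=4\cos^2(\frac13\arccos\rho)$, which is $3$ for independent numerators and $4$ for $D=B$. Up to $\kappa_\rho$ the limit is unimodal, and with high probability every local maximizer of (P) is asymptotically optimal. With exact function evaluations and a fixed endpoint margin, the algorithm then needs $O(\log\epsilon^{-1})$ evaluations. Arbitrarily close above $\kappa_\rho$, we construct a spectrum for which (P) has an unbounded number of nonglobal local maximizers and the same overestimator needs $\Omega(\epsilon^{-1/2}/\log\epsilon^{-1})$ evaluations under every branching rule. An $O(\epsilon^{-1/2})$ bound holds for every limit spectrum. In these bounds the dimension tends to infinity before the tolerance $\epsilon$ tends to zero.

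**Key words.** fractional programming, Rayleigh quotient, random matrix, local maximizer, branch and bound

**AMS subject classifications.** 90C26, 90C32, 60B20

## 1. Introduction.

We consider the problem

$$\text{(P)}\qquad \max\ f(x)=\frac{x^TBx}{x^TWx}+x^TDx\quad\text{s.t.}\quad x\in S:=\{x\in\mathbb R^n:\|x\|=1\},$$

in which $B,W,D$ are real symmetric matrices and $W$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_n$. Zhang [18] introduced (P), with an application to sparse Fisher discriminant analysis. The case $D=B$ is an instance of Schaible's joint optimization of an absolute and a relative term [15].

Small instances of (P) can have nonglobal local maximizers [18], and recent methods try to avoid them [8, 12]. Several global methods reduce (P) to one variable. Nguyen, Sheu, and Xia [13] used the value of the ratio as the variable and conjectured from experiments that the resulting function is unimodal; see also [17]. Wang and Xia [16] used the denominator and maximized

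$$\mathcal G(\alpha)=\max\{x^T(D+B/\alpha)x:\ x^TWx=\alpha,\ x\in S\},\qquad\alpha\in[\lambda_1,\lambda_n].$$

They gave an $O(1/(\epsilon\epsilon_2))$ iteration bound for their branch-and-bound algorithm, where $\epsilon$ is the tolerance and $\epsilon_2$ is a margin kept from the endpoints. Yet on their random instances with $\epsilon=10^{-6}$ and $30\le n\le320$, the average iteration counts lay between 39 and 47. This suggests a question: for which $W$ does randomness of the numerators make (P) easy?

In this paper, we answer the question in terms of the condition number of $W$. We take centered Wigner numerators with correlation $\rho\in[0,1]$, and we assume that the spectrum of $W$ converges without outliers. Then $\mathcal G$ has an explicit limit $\Gamma$, and the threshold is

$$\kappa_\rho:=4\cos^2\left(\tfrac13\arccos\rho\right)\in[3,4].\tag{1.1}$$

It does not depend on the relative size of $B$ and $D$. If the limiting condition number is at most $\kappa_\rho$, then $\Gamma$ is unimodal, all local maximizers of (P) are asymptotically optimal, and the algorithm with exact evaluations needs $O(\log(1/(\epsilon\epsilon_2)))$ of them for large $n$. Under any larger bound on the condition number, a single limit spectrum violates all three conclusions, and its $\Gamma$ has infinitely many peaks. That spectrum is specially designed; we do not claim that every ill-conditioned $W$ is hard.

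We know of no earlier analysis of (P) with random data. The closest work is that of Fyodorov and Le Doussal [9] on the random trust-region subproblem. When $W$ has a bounded number of distinct eigenvalues, evaluating $\mathcal G$ is related to multi-species spherical spin glasses [2]. Our formula for $\Gamma$ follows from the duality in [16] and known results on deformed Wigner matrices. The threshold and the construction above it are the new parts. Our counting of evaluations adapts packing arguments from [7, 10].

The sections are arranged as follows. Section 2 derives $\Gamma$ and locates the local maximizers of (P). Sections 3 and 4 treat the two sides of the threshold. Section 5 bounds the number of evaluations. The appendix proves an integral representation used in section 4.

We write $v(\mathrm P)$ for the optimal value and $\delta_t$ for the unit mass at $t$. "With high probability" means with probability tending to one as $n\to\infty$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $n$, $\epsilon$, or $\epsilon_2$.

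## 2. The limit of the univariate reformulation.

The following assumption is in force throughout.

*Assumption* 2.1. (i) The pairs $(B_{ij},D_{ij})$, $i\le j$, are independent and centered, with

$$\mathbb EB_{ij}^2=\sigma^2/n,\qquad\mathbb ED_{ij}^2=1/n,\qquad\mathbb EB_{ij}D_{ij}=\rho\sigma/n$$

for fixed $\sigma>0$ and $\rho\in[0,1]$. They are either all Gaussian or all bounded by a deterministic quantity of order $o(\log^{-2}n)$.

(ii) The matrix $W$ is deterministic, and $\frac1n\sum_i\delta_{\lambda_i}$ converges weakly to a probability measure $\mu$. Moreover, $\lambda_1\to a:=\min\operatorname{supp}\mu$ and $\lambda_n\to b:=\max\operatorname{supp}\mu$, where $0<a<b<\infty$.

Up to a common factor, (i) includes the uniformly distributed numerators tested in [16]. It also allows sparse matrices. Dividing $B$ and $W$ by $\sigma$ changes neither $f$ nor $b/a$, so we take $\sigma=1$.

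Let $\bar\lambda$ be the mean of $\mu$. For $s\ge0$ and $z\notin[a,b]$, define

$$\tau(s)=\sqrt{1+2\rho s+s^2},\qquad m(z)=\int\frac{d\mu(\lambda)}{\lambda-z},$$

and let $m(a)\in(0,\infty]$ be the left limit at $a$. Put $\Lambda(s,0)=2\tau(s)$ and

$$\Lambda(s,\nu)=\inf_z\left\{\frac{\tau(s)^2m(z)}{\nu}-\nu z\right\},\tag{2.1}$$

where $z<a$ if $\nu>0$ and $z>b$ if $\nu<0$. The first lemma collects known facts.

LEMMA 2.1. *With high probability, $\|B\|,\|D\|\le3$. The two largest eigenvalues of $D+sB-\nu W$ converge in probability to $\Lambda(s,\nu)$, uniformly for bounded $s\ge0$ and bounded $\nu$.*

*Proof.* Fix $(s,\nu)$. The matrix $X=D+sB$ has independent entries of variance $\tau^2/n$ on and above the diagonal, where $\tau=\tau(s)$. By [1, Theorems 2.2 and 2.4 and formula (1.6)], the last two of which come from [5] and [11], with high probability

$$\lambda_{\max}(X-\nu W)\le\inf_{M\succ0}\lambda_{\max}\left(-\nu W+M^{-1}+\mathbb E[XMX]\right)+o(1).$$

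For real symmetric $M$ we have $\mathbb E[XMX]=\frac{\tau^2}{n}(\operatorname{tr}(M)I+M_0)$, where $M_0$ is the off-diagonal part of $M$. Choose $M=(\nu(W-zI))^{-1}$, or $M=I/\tau$ if $\nu=0$. This gives the upper bound $\Lambda(s,\nu)+o(1)$. The same inequality for $\pm B$ and $\pm D$ bounds their norms.

By Pastur's theorem [14, section 18.3], the eigenvalue distribution of $X-\nu W$ converges in probability to the free convolution of the semicircle law of variance $\tau^2$ with the image of $\mu$ under $\lambda\mapsto-\nu\lambda$. By Biane's description of its support ([4]; see also [6, section 2]), the right endpoint is the infimum of $y+\tau^2\int(y+\nu\lambda)^{-1}d\mu(\lambda)$ over $y>\max\{-\nu a,-\nu b\}$. This equals $\Lambda(s,\nu)$, which gives the lower bound for both eigenvalues.

Uniformity follows because the eigenvalues are Lipschitz in $(s,\nu)$ with constant $\|B\|+\|W\|$. ∎

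Every subsequence has a further subsequence along which these conclusions hold almost surely. In the proofs below we therefore treat them as deterministic. What is proved for all large $n$ then holds with high probability.

We separate the two roles of $\alpha$ in $\mathcal G$. For $\alpha\in(\lambda_1,\lambda_n)$ and $n\ge3$, the strong duality in [16, (4.3)] reads

$$\Phi(s,\alpha):=\max_{x\in S,\ x^TWx=\alpha}x^T(D+sB)x=\min_\nu\{\nu\alpha+\lambda_{\max}(D+sB-\nu W)\}.\tag{2.2}$$

Thus $\Phi$ is convex in $s$ and concave in $\alpha$, and $\mathcal G(\alpha)=\Phi(1/\alpha,\alpha)$. By [16, (4.4)], every minimizer satisfies

$$|\nu|\le\frac{2\|D+sB\|}{d(\alpha)},\qquad d(\alpha):=\min\{\alpha-\lambda_1,\lambda_n-\alpha\}.\tag{2.3}$$

For $\alpha\in[a,b]$, we insert (2.1) and minimize over $\nu$ first, obtaining

$$\inf_\nu\{\nu\alpha+\Lambda(s,\nu)\}=2\tau(s)\sqrt{h(\alpha)},\qquad h(\alpha):=\inf_{z\notin[a,b]}(\alpha-z)m(z).\tag{2.4}$$

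The candidate limit of $\mathcal G$ is therefore

$$\Gamma(\alpha):=2\sqrt{\frac{h(\alpha)}{\varphi(\alpha)}},\qquad\varphi(\alpha):=\frac1{\tau(1/\alpha)^2}=\frac{\alpha^2}{1+2\rho\alpha+\alpha^2}.\tag{2.5}$$

The function $\varphi$ increases on $(0,\infty)$. Its tangent at $\alpha$ meets the horizontal axis at

$$\zeta(\alpha):=\alpha-\frac{\varphi(\alpha)}{\varphi'(\alpha)}=\frac{\alpha(1-\alpha^2)}{2(1+\rho\alpha)}.\tag{2.6}$$

To describe the tangents of $h$, define for $z<a$

$$m_k(z)=\int\frac{d\mu(\lambda)}{(\lambda-z)^k},\qquad A(z)=z+\frac{m_1}{m_2},\qquad V(z)=\frac{m_1m_3}{m_2^2}-1.$$

The Cauchy–Schwarz inequality gives $V>0$, and differentiation gives

$$A'=-2V,\qquad\frac{d}{dz}\left[(\alpha-z)m(z)\right]=m_2(z)\,(\alpha-A(z)).\tag{2.7}$$

Since $A(z)$ is the mean of $\lambda$ under the weight $(\lambda-z)^{-2}d\mu$, it decreases strictly from $\bar\lambda$ to a limit $a_0\ge a$. For $\alpha\in(a,\bar\lambda)$, the unique minimizer of $(\alpha-z)m(z)$ over $z\le a$ is thus

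$$z(\alpha)=A^{-1}(\alpha)\ \text{ if }\alpha>a_0,\qquad z(\alpha)=a\ \text{ otherwise}.$$

LEMMA 2.2. *The function $h$ is concave, and $h\le h(\bar\lambda)=1$. On $(a,\bar\lambda)$, the function $z(\cdot)$ is locally Lipschitz and*

$$h(\alpha)=(\alpha-z(\alpha))\,m(z(\alpha)),\qquad h'(\alpha)=m(z(\alpha)).\tag{2.8}$$

*Proof.* As an infimum of affine functions, $h$ is concave. Letting $|z|\to\infty$ gives $h\le1$. Jensen's inequality gives $(\alpha-z)m(z)\ge(\alpha-z)/(\bar\lambda-z)$. Hence $h(\bar\lambda)=1$, and the points $z>b$ can be dropped from (2.4) when $\alpha<\bar\lambda$. This proves the first formula.

By (2.7), the Lipschitz property is in question only at $a_0$, when $a_0>a$. In that case $(a_0-z)m(z)$ decreases in $z$, so $m_1$ and $m_2=m_1/(A-z)$ stay bounded as $z\uparrow a$. Monotone convergence and the strict Cauchy–Schwarz inequality show that $V$ has a limit in $(0,\infty]$, as required. Finally, $m(z(\alpha))$ is a supergradient of $h$ that is continuous in $\alpha$, so it is the derivative. ∎

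It follows that on $(a,\bar\lambda)$

$$\frac{2\Gamma'(\alpha)}{\Gamma(\alpha)}=\frac1{\alpha-z(\alpha)}-\frac1{\alpha-\zeta(\alpha)},\tag{2.9}$$

which has the sign of $z(\alpha)-\zeta(\alpha)$. This difference tends to $a-\zeta(a)>0$ at $a$ and to $-\infty$ at $\bar\lambda$. Therefore

$$\mathcal C:=\{\alpha\in(a,\bar\lambda):z(\alpha)=\zeta(\alpha)\}$$

is nonempty and compact. On $[\bar\lambda,b)$ the function $h$ is positive and nonincreasing. So $\Gamma$ increases strictly on $(a,\min\mathcal C]$, decreases strictly on $[\max\mathcal C,b)$, and attains its maximum $\Gamma^*$ over $(a,b)$ in $\mathcal C$.

THEOREM 2.1. *Under Assumption 2.1, the following hold.*

(i) *$\Phi(s,\alpha)\to2\tau(s)\sqrt{h(\alpha)}$ in probability, uniformly for bounded $s\ge0$ and $\alpha$ in compact subsets of $(a,b)$. In particular, $\mathcal G\to\Gamma$ uniformly on such subsets.*

(ii) *For each $\delta>0$, with high probability every local maximizer $x$ of* (P) *satisfies $|x^TWx-\alpha|<\delta$ and $|f(x)-\Gamma(\alpha)|<\delta$ for some $\alpha\in\mathcal C$.*

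(iii) *$v(\mathrm P)\to\Gamma^*$ in probability.*

*Proof.* Part (i) follows from Lemma 2.1 and (2.2)–(2.4).

For (ii), let $x$ be a local maximizer and set

$$\alpha=x^TWx,\quad\beta=x^TBx,\quad\gamma=x^TDx,\quad s=1/\alpha,\quad\nu=s^2\beta,\quad H=D+sB-\nu W.$$

The first-order condition is $Hx=\gamma x$. For a unit vector $y$ orthogonal to $x$ and $Wx$,

$$f\left(\frac{x+ty}{\sqrt{1+t^2}}\right)=f(x)+t^2(y^THy-\gamma)+O(t^3).$$

Hence $H-\gamma I$ is negative semidefinite on $\operatorname{span}\{x\}+\{x,Wx\}^\perp$. This subspace has codimension at most one, so $\gamma$ is at least the second largest eigenvalue of $H$.

Now take local maximizers along any subsequence of dimensions for which $\alpha,\beta,\gamma$ converge, and keep the same letters for the limits. By Lemma 2.1,

$$\gamma+s'\beta\le\nu'\alpha+\Lambda(s',\nu')\quad\text{for all }s'\ge0\text{ and all }\nu',$$

with equality at $(s,\nu)$. By (2.4), $\gamma+s'\beta\le2\tau(s')\sqrt{h(\alpha)}$ with equality at $s'=s$. Consequently,

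$$\lim f(x)=\nu\alpha+\Lambda(s,\nu)=\Gamma(\alpha),\qquad\nu=2s^2\tau'(s)\sqrt{h(\alpha)}.\tag{2.10}$$

If $\nu=0$, then $h(\alpha)=0$, and (2.10) gives the contradiction $2\tau(s)=0$. Thus $\nu>0$, and the infimum in (2.1) is attained at some $z\le a$. Then

$$2\tau\sqrt{h(\alpha)}=\nu(\alpha-z)+\frac{\tau^2m(z)}\nu\ge2\tau\sqrt{(\alpha-z)m(z)}\ge2\tau\sqrt{h(\alpha)}.$$

Equality in the first inequality gives $\nu(\alpha-z)=\tau\sqrt{h(\alpha)}$. By (2.10), $\alpha-z=\tau/(2s^2\tau')=\varphi(\alpha)/\varphi'(\alpha)$, that is, $z=\zeta(\alpha)<\alpha$. Equality in the second says that $z$ minimizes $(\alpha-z)m(z)$. By (2.7), this excludes both $\alpha=a$ and $\alpha\ge\bar\lambda$, and it gives $z=z(\alpha)$. So $\alpha\in\mathcal C$, which proves (ii).

Part (i) gives the lower bound in (iii), and part (ii) gives the upper bound. ∎

## 3. Unimodality up to the threshold.

Write $\kappa=\kappa_\rho$. The triple-angle formula turns (1.1) into $2\rho=\sqrt\kappa\,(\kappa-3)$. We have

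$$\zeta'(\alpha)=\frac{\varphi(\alpha)\varphi''(\alpha)}{\varphi'(\alpha)^2}=\frac{1-3\alpha^2-2\rho\alpha^3}{2(1+\rho\alpha)^2},\tag{3.1}$$

whose only positive zero is $\alpha_*:=\kappa^{-1/2}$. Thus $\varphi$ is strictly convex on $(0,\alpha_*]$ and strictly concave on $[\alpha_*,\infty)$. The maximum of $\zeta$ on $(0,\infty)$ is

$$z_*:=\zeta(\alpha_*)=\alpha_*/\kappa.$$

So the threshold is the ratio of the inflection point of $\varphi$ to the point where its tangent there meets the axis.

LEMMA 3.1. *For $\alpha\ge\alpha_*$,*

$$0\le-2\zeta'(\alpha)\le\frac4{\kappa-1}\cdot\frac{\alpha-\kappa\zeta(\alpha)}\alpha.$$

*Proof.* Put $r=\alpha/\alpha_*\ge1$ and $k=\kappa-3\in[0,1]$, so that $2\rho\alpha=kr$. Then

$$-2\zeta'(\alpha)=\frac{4(r-1)(kr^2/\kappa+r+1)}{(2+kr)^2},\qquad\frac{\alpha-\kappa\zeta(\alpha)}\alpha=\frac{(r-1)(r+1+k)}{2+kr}.$$

The claim follows from

$$\frac{(2+kr)(r+1+k)}{\kappa-1}=\frac{kr^2+(2+k+k^2)r+2+2k}{2+k}\ge\frac{kr^2}\kappa+r+1.\qquad∎$$

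THEOREM 3.1. *If $b/a\le\kappa_\rho$, then $\mathcal C$ is a single point $\hat\alpha$. The function $\Gamma$ increases strictly before $\hat\alpha$ and decreases strictly after it, and*

$$\Gamma^*-\Gamma(\alpha)\ge c(\alpha-\hat\alpha)^2\quad\text{on }(a,b).\tag{3.2}$$

*Proof.* We show that near every $\alpha\in\mathcal C$, the difference quotients of $z(\cdot)-\zeta(\cdot)$ are bounded above by a negative constant. Every zero of this continuous function is then a strict downward crossing, so there is only one. The remaining claims follow from (2.9).

If $\alpha<\alpha_*$, the assertion holds because $z(\cdot)$ is nonincreasing and $\zeta'(\alpha)>0$.

Let $\alpha\ge\alpha_*$ and $z=z(\alpha)=\zeta(\alpha)$. Lemma 3.1 gives $\kappa z\le\alpha<b\le\kappa a$, so $z<a$. Hence $z(\cdot)$ is smooth near $\alpha$, with derivative $-1/(2V(z))$. It remains to prove

$$-2\zeta'(\alpha)V(z)<1.\tag{3.3}$$

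Under the probability measure $d\mu(\lambda)/((\lambda-z)m_1)$, the variable $Y=(\alpha-z)/(\lambda-z)$ has mean $1$ and variance $V(z)$. It lies between $Y_-=(\alpha-z)/(\kappa a-z)$ and $Y_+=(\alpha-z)/(a-z)$. Taking the expectation of $(Y_+-Y)(Y-Y_-)\ge0$, as in [3], gives

$$V(z)\le\frac{(\alpha-a)(\kappa a-\alpha)}{(a-z)(\kappa a-z)}.$$

Set $y=(\alpha-\kappa z)/a\ge0$ and $w=\kappa-\alpha/a\in(0,\kappa-1)$. With Lemma 3.1, we obtain

$$-2\zeta'(\alpha)V(z)\le\frac{4\kappa^2}{\kappa-1}\cdot\frac{w(\kappa-1-w)}{\kappa-w}\cdot\frac{y}{(y+w)(y+w+\kappa^2-\kappa)}.$$

By the Cauchy–Schwarz inequality and $\kappa^2-\kappa\ge3w$, the last factor is at most

$$\left(\sqrt w+\sqrt{w+\kappa^2-\kappa}\right)^{-2}\le(\kappa^2-\kappa+6w)^{-1}.$$

Writing $w=(\kappa-1)t$ with $0<t<1$ yields

$$-2\zeta'(\alpha)V(z)\le\frac{4\kappa^2t(1-t)}{(\kappa-(\kappa-1)t)(\kappa+6t)}.$$

The denominator minus the numerator is $(4\kappa^2-6\kappa+6)t^2-\kappa(5\kappa-7)t+\kappa^2$. Its discriminant $\kappa^2(9\kappa^2-46\kappa+25)$ is negative for $3\le\kappa\le4$. This proves (3.3). ∎

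Together with Theorem 2.1, this gives the following result.

COROLLARY 3.1. *Suppose Assumption 2.1 holds with $b/a\le\kappa_\rho$. For each $\delta>0$, with high probability every local maximizer $x$ of* (P) *satisfies $f(x)\ge v(\mathrm P)-\delta$ and $|x^TWx-\hat\alpha|\le\delta$.*

*Remark* 3.1. The proof of Theorem 2.1(ii) uses only the first- and second-order necessary conditions. Corollary 3.1 therefore holds for all second-order stationary points.

## 4. Infinitely many peaks above the threshold.

Far above the threshold, two distinct eigenvalues already produce a spurious peak.

*Example* 4.1. For $\mu=p\delta_a+(1-p)\delta_b$, the Cauchy–Schwarz inequality gives

$$h(\alpha)=\frac{\left(\sqrt{p(b-\alpha)}+\sqrt{(1-p)(\alpha-a)}\right)^2}{b-a}.$$

Take $\rho=0$, $a=0.1$, and $b=2$. As $p\to0$, $\Gamma^2$ converges uniformly to a multiple of $(1+\alpha^{-2})(\alpha-0.1)$. This function takes the values $2.6$, $1.8$, $2.375$ at $\alpha=0.2,\ 1,\ 2$, and it increases on $[1,2]$. For small $p$, $\Gamma$ thus has a nonglobal local maximizer in $(1,2)$.

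To get infinitely many peaks next to the threshold, we first look for a spectrum that makes $\Gamma$ constant on $[\alpha_*,\infty)$. For $z\le z_*$, let $y(z)\ge\alpha_*$ solve $\zeta(y)=z$, and put

$$m_*(z):=\varphi'(y(z)).$$

The line $\alpha\mapsto(\alpha-z)m_*(z)$ is the tangent of $\varphi$ at $y(z)$. The concavity and convexity noted after (3.1) give

$$(\alpha-z)m_*(z)\ge\varphi(\alpha)\quad\text{for }\alpha\ge\alpha_*,\text{ with equality at }z=\zeta(\alpha),\tag{4.1}$$

$$(\alpha-z_*)m_*(z_*)<\varphi(\alpha)\quad\text{for }0<\alpha<\alpha_*.\tag{4.2}$$

Differentiating $\varphi(y(z))=(y(z)-z)m_*(z)$ gives

$$z+m_*(z)/m_*'(z)=y(z).\tag{4.3}$$

The next lemma, proved in the appendix, says that $m_*$ is the Stieltjes transform of a positive measure.

LEMMA 4.1. *There is a continuous function $g>0$ on $(0,\infty)$, with $g(t)\sim ct^{3/2}$ as $t\downarrow0$, such that*

$$m_*(z_*-u)=\int_0^\infty\frac{g(t)}{t+u}\,dt\qquad(u\ge0).$$

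This measure has unbounded support. We replace its tail by one atom, as in Gaussian quadrature. We then correct the density near the edge so that the change in the transform vanishes to infinite order at $z_*$.

THEOREM 4.1. *For every $\kappa'>\kappa_\rho$ there is a probability measure $\mu$ with $1<b/a<\kappa'$ and the following properties.*

(i) *The point $\alpha_*$ is the only global maximizer of $\Gamma$ on $(a,b)$, and $\Gamma(\alpha)\ge\Gamma^*-e^{-c/(\alpha-\alpha_*)}$ for all $\alpha>\alpha_*$ close to $\alpha_*$.*

(ii) *There are infinitely many disjoint intervals $[\alpha_j^-,\alpha_j^+]\subset(\alpha_*,b)$, each containing a point at which $\Gamma$ exceeds its values at both endpoints.*

*Proof.* We first construct $\mu$. By Lemma 4.1, (4.3), and monotone convergence,

$$t_\eta:=\frac{\int_\eta^\infty g(t)\,t^{-1}dt}{\int_\eta^\infty g(t)\,t^{-2}dt}\longrightarrow\alpha_*-z_*\qquad(\eta\downarrow0).$$

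Since $\alpha_*=\kappa z_*$, we can fix $\eta>0$ with $z_*+t_\eta<\kappa'z_*$. For $0<\xi<\eta/2$ and $u\in\mathbb C\setminus[-\xi,0]$, define with principal branches

$$\theta(u)=\sqrt{1+\xi/u},\qquad K(u)=u^2\left(e^{-\theta(u)}\sin^2(\log\theta(u))+e^{-2\theta(u)}\right).$$

The function $K$ is analytic, and it is positive for real $u$ off the slit. Since $\operatorname{Re}\theta>0$, we have $|K(u)|\le C|u|^2$ with an absolute constant. Cauchy's formula, with the inner contour shrunk to the slit, gives

$$K(u)=P(u)+\int_0^\xi\frac{k(r)}{r+u}\,dr,\qquad|k(r)|\le Cr^2,$$

where $P$ is a real polynomial of degree at most two and $k$ is real. Hence, for $t\ge\eta$ and $u>0$,

$$\frac{K(u)-K(-t)}{u+t}=\frac{P(u)-P(-t)}{u+t}+\int_0^\xi\frac{k(r)\,dr}{(r+u)(t-r)}.\tag{4.4}$$

Let $\omega$ be the measure $g(t)\,dt/K(-t)$ on $(\eta,\infty)$. It has a finite mass $w$ and a finite mean $t_0>\eta$. Put

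$$F(u)=\int\frac{d\omega(t)}{t+u}-\frac w{t_0+u}.$$

Jensen's inequality gives $F(u)>0$ for $u\ge0$. Integrate (4.4) against $\omega-w\delta_{t_0}$. The polynomial term is affine in $t$, so it drops out. With Lemma 4.1, we obtain

$$m_*(z_*-u)-K(u)F(u)=\int_0^\eta\frac{g(t)}{t+u}\,dt-\int_0^\xi\frac{k(t)F(-t)}{t+u}\,dt+\frac{wK(-t_0)}{t_0+u}.\tag{4.5}$$

As $\xi\downarrow0$, $K(-t)/t^2\to e^{-2}$ uniformly for $t\ge\eta$. Thus $t_0\to t_\eta$, and $F$ is bounded on $[-\xi,0]$ uniformly in $\xi$. Since $g(t)\sim ct^{3/2}$, we can fix $\xi$ so small that

$$z_*+t_0<\kappa'z_*\qquad\text{and}\qquad|k(t)F(-t)|\le g(t)/2\ \text{ on }(0,\xi).$$

The right side of (4.5) is then the transform of a finite positive measure with support $[0,\eta]\cup\{t_0\}$. Shift this measure by $z_*$ and normalize it to get $\mu$. Then $a=z_*$, $b=z_*+t_0<\kappa'a$, and for a constant $L>0$,

$$m(z_*-u)=L\,m_*(z_*-u)\,(1-E(u)),\qquad E(u):=\frac{K(u)F(u)}{m_*(z_*-u)}\in(0,1)\quad(u>0).\tag{4.6}$$

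We now study $\Gamma$. As $u\downarrow0$, $E(u)/K(u)$ has a positive limit and $E'(u)=O(u)$. By (4.3) and (4.6),

$$A(z_*-u)=y(z_*-u)+O(u).$$

In particular, $a_0=\alpha_*<\bar\lambda$. The maximum of $\zeta$ at $\alpha_*$ is nondegenerate. So, as $\alpha\downarrow\alpha_*$, the continuous functions

$$u_1(\alpha)=z_*-\zeta(\alpha),\qquad u_2(\alpha)=z_*-z(\alpha)$$

are asymptotic to the same positive multiple of $(\alpha-\alpha_*)^2$. Therefore, with one constant $c_1>0$,

$$\theta(u_i(\alpha))\sim\frac{c_1}{\alpha-\alpha_*},\qquad i=1,2.\tag{4.7}$$

For $a<\alpha\le\alpha_*$ we have $z(\alpha)=z_*$. Then (2.8), (4.1), and (4.2) give $\Gamma(\alpha)^2\le4L$, with equality only at $\alpha_*$. For $\alpha_*<\alpha<\bar\lambda$,

$$E(u_1(\alpha))\le1-\frac{\Gamma(\alpha)^2}{4L}\le E(u_2(\alpha)).\tag{4.8}$$

The first inequality comes from choosing $z=\zeta(\alpha)$ in (2.4), and the second from (2.8) and (4.1). Since $\Gamma$ decreases on $[\max\mathcal C,b)$, part (i) follows from (4.7) and (4.8).

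For (ii), let $\theta_j=e^{\pi j}$. For large $j$, choose $\alpha_j,\alpha_j^\pm$ tending to $\alpha_*$ from above such that

$$\theta(u_2(\alpha_j))=\theta_j,\qquad\theta(u_1(\alpha_j^\pm))=e^{\mp1/2}\theta_j.$$

By (4.7), $\alpha_j^-<\alpha_j<\alpha_j^+<\alpha_{j-1}^-$ for large $j$. Since $\sin(\log\theta_j)=0$ and $u=\xi/(\theta^2-1)$,

$$E(u_2(\alpha_j))\le Ce^{-2\theta_j},\qquad E(u_1(\alpha_j^\pm))\ge c\,\theta_j^{-4}e^{-\sqrt e\,\theta_j}.$$

As $\sqrt e<2$, (4.8) gives $\Gamma(\alpha_j)>\Gamma(\alpha_j^\pm)$ for all large $j$. ∎

Diagonal matrices formed from the quantiles of $\mu$ satisfy Assumption 2.1(ii), so the next result applies to an actual family of instances.

COROLLARY 4.1. *Suppose Assumption 2.1 holds with the measure of Theorem 4.1. For every $k$ there is $c_k>0$ such that, with high probability,* (P) *has at least $k$ local maximizers with distinct denominators and with values below $v(\mathrm P)-c_k$.*

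*Proof.* Take $k$ of the intervals in Theorem 4.1(ii), and maximize $f$ on each set $\{x\in S:\alpha_j^-\le x^TWx\le\alpha_j^+\}$. By Theorem 2.1(i), both inequalities are strict at a maximizer when $n$ is large. That point is thus a local maximizer of (P). Its value tends to $\max_{[\alpha_j^-,\alpha_j^+]}\Gamma<\Gamma^*$. ∎

## 5. Complexity of the branch-and-bound algorithm.

### 5.1. The algorithm of Wang and Xia.

We analyze the algorithm of [16] with exact evaluations. For $p\in(\lambda_1,\lambda_n)$, let $\nu(p)$ be any minimizer in (2.2) for $\Phi(1/p,p)$. Then

$$\ell_p(\alpha):=\mathcal G(p)+\nu(p)(\alpha-p)\ge\Phi(1/p,\alpha).$$

On an interval $[p,q]$, the overestimator [16, (5.14)] is

$$\overline{\mathcal G}(\alpha)=t\,\ell_p(\alpha)+(1-t)\,\ell_q(\alpha),\qquad\text{where }\ \frac tp+\frac{1-t}q=\frac1\alpha.\tag{5.1}$$

It agrees with $\mathcal G$ at $p$ and $q$. The function $\alpha\overline{\mathcal G}(\alpha)$ is a polynomial of degree at most two, in which the coefficient of $\alpha^2$ is $(q\nu(q)-p\nu(p))/(q-p)$.

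The algorithm keeps a list of evaluated points, starting with $\lambda_1+\epsilon_2$ and $\lambda_n-\epsilon_2$. Let $LB$ be the largest value of $\mathcal G$ found so far, and let $U$ be the largest value of $\overline{\mathcal G}$ over all intervals between consecutive points. If $U\le LB+\epsilon$, the algorithm stops. Otherwise it adds a point $\tilde\alpha$ at which $U$ is attained. We write $T$ for the final length of the list.

Fix compact intervals $J_0,J_1$ with

$$\mathcal C\subset\operatorname{int}J_0,\qquad J_0\subset\operatorname{int}J_1,\qquad J_1\subset(a,\bar\lambda).$$

Fix $c_0\in(0,1/2)$ so small that $J_1\subset(a+c_0,b-c_0)$. We allow any margin $\epsilon_2\in(0,c_0)$, possibly depending on $n$.

### 5.2. Upper bounds.

LEMMA 5.1. *There is a Lipschitz function $N$ on $J_1$ such that $\alpha\nu(\alpha)\to N(\alpha)$ in probability, uniformly on $J_1$. With high probability, $\mathcal G\le v(\mathrm P)-c$ outside $J_0$.*

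*Proof.* The number $\nu(\alpha)$ is a supergradient of the concave function $\Phi(1/\alpha,\cdot)$ at $\alpha$, so it lies between its forward and backward difference quotients. Theorem 2.1(i) then gives the first claim with $N(\alpha)=2\alpha\tau(1/\alpha)(\sqrt h)'(\alpha)$. This function is Lipschitz by Lemma 2.2.

Write $J_0=[p_0,q_0]$. For large $n$, a maximizer of $f$ on $\{x\in S:x^TWx\le p_0\}$ must have $x^TWx=p_0$, by Theorem 2.1(ii). Hence $\max_{\alpha\le p_0}\mathcal G(\alpha)=\mathcal G(p_0)\to\Gamma(p_0)<\Gamma^*$. The same argument applies at $q_0$. ∎

THEOREM 5.1. *Under Assumption 2.1, there is a constant $C$, depending only on $\mu$ and $\rho$, such that for each fixed $\epsilon\in(0,1/2)$, with high probability*

$$T\le C\left(\epsilon^{-1/2}+\log\epsilon_2^{-1}\right).$$

*If $b/a\le\kappa_\rho$, then with high probability*

$$T\le C\left(\log\epsilon^{-1}+\log\epsilon_2^{-1}\right).$$

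*Proof.* Let $Z=J_0$ for the first bound and $Z=\{\hat\alpha\}$ for the second. By Lemma 5.1, Theorem 2.1, and (3.2),

$$v(\mathrm P)-\mathcal G(\alpha)\ge c\operatorname{dist}(\alpha,Z)^2-o(1)\tag{5.2}$$

uniformly on $[\lambda_1,\lambda_n]$. Define

$$r(\alpha)=\sqrt\epsilon+\operatorname{dist}(\alpha,Z),\qquad w(\alpha)=d(\alpha)\,r(\alpha).$$

We claim that whenever $[p,q]$ is split at $\tilde\alpha$,

$$\tilde\alpha-p\ge c\,w(p),\qquad q-\tilde\alpha\ge c\,w(q).\tag{5.3}$$

The two proofs are symmetric, so we treat $\Delta:=\tilde\alpha-p$.

The initial interval contains the maximizers of $\mathcal G$, so $U\ge v(\mathrm P)$. Also $U>LB+\epsilon$. Hence $u:=U-\mathcal G(p)\ge c\,r(p)^2$ for large $n$, by (5.2), and $\tilde\alpha$ is interior to $[p,q]$. It follows that

$$\alpha\left(U-\overline{\mathcal G}(\alpha)\right)=\gamma(\alpha-\tilde\alpha)^2,\qquad\gamma=\frac{p\nu(p)-q\nu(q)}{q-p}>0.$$

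Evaluating at $p$ and $q$, and using $|\mathcal G|\le C$, we obtain

$$\gamma\Delta^2=pu,\qquad\gamma(q-\tilde\alpha)^2\le q(u+C).\tag{5.4}$$

Fix $\delta\in(0,1/2)$ so small that $p\in J_0$ and $|q-p|<\delta d(p)$ imply $q\in J_1$. There are three cases.

(a) Suppose $q-p\ge\delta d(p)$. Dividing the relations in (5.4) gives $\Delta\ge c\,r(p)(q-\tilde\alpha)$. Since $r\le C$, it follows that $\Delta\ge c\,r(p)(q-p)\ge c\,w(p)$.

(b) Suppose $q-p<\delta d(p)$ and $p\notin J_0$. Then $d(q)\ge d(p)/2$, so (2.3) gives $\gamma\Delta\le\gamma(q-p)\le C/d(p)$. Lemma 5.1 gives $u\ge c$. By (5.4), $\Delta\ge c\,d(p)\ge c\,w(p)$.

(c) Suppose $q-p<\delta d(p)$ and $p\in J_0$. Lemma 5.1 gives $\gamma\le C+o(1)/(q-p)$, so $\gamma\Delta^2\le C\Delta^2+o(1)$. Since $r(p)^2\ge\epsilon$, (5.4) gives $\Delta\ge c\,r(p)\ge c\,w(p)$ for large $n$.

This proves (5.3). The function $w$ is Lipschitz with constant $C$. Hence every interval created by a split contributes at least $c$ to

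$$\int_{\lambda_1+\epsilon_2}^{\lambda_n-\epsilon_2}\frac{d\alpha}{w(\alpha)}.$$

The neighborhoods of the two endpoints contribute $O(\log\epsilon_2^{-1})$ to this integral. The rest contributes $O(\epsilon^{-1/2})$ if $Z=J_0$ and $O(\log\epsilon^{-1})$ if $Z=\{\hat\alpha\}$. This bounds the length of the list at every stage. ∎

### 5.3. A lower bound for every branching rule.

Arbitrarily close above the threshold, the first bound of Theorem 5.1 is attained up to a logarithm, however the new points are chosen.

THEOREM 5.2. *Suppose Assumption 2.1 holds with the measure of Theorem 4.1. For each sufficiently small fixed $\epsilon>0$, with high probability every list that contains the two starting points and passes the test $U\le LB+\epsilon$ has length*

$$T\ge\frac{c}{\sqrt\epsilon\,\log\epsilon^{-1}}.$$

*Proof.* By Lemma 2.2, $h$ is concave and $h'\ge c$ on $J_1$. The derivative of $\sqrt h$ is Lipschitz there, and almost everywhere

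$$(\sqrt h)''\le-\frac{(h')^2}{4h^{3/2}}\le-c.$$

Let $p<q$ be consecutive points of the list, and suppose $[\alpha-2\Delta,\alpha+2\Delta]\subset[p,q]\cap J_1$. The function $\psi=\ell_p-\Phi(1/p,\cdot)$ is convex and nonnegative, and it vanishes at $p$. So it is nondecreasing to the right of $p$. By Theorem 2.1(i),

$$\psi(\alpha)\ge\psi(\alpha)-2\psi(\alpha-\Delta)+\psi(\alpha-2\Delta)\ge c_2\Delta^2-o(1)$$

with a constant $c_2>0$, uniformly in $p$, $\alpha$, and $\Delta$. The same bound holds for $\ell_q(\alpha)-\Phi(1/q,\alpha)$. Since $\Phi$ is convex in its first argument, (5.1) gives

$$\overline{\mathcal G}(\alpha)\ge\mathcal G(\alpha)+c_2\Delta^2-o(1).\tag{5.5}$$

By Theorem 4.1(i), $\Gamma\ge\Gamma^*-\epsilon$ on $I_\epsilon=[\alpha_*,\alpha_*+c/\log\epsilon^{-1}]$. Take $\Delta=\sqrt{3\epsilon/c_2}$. For small $\epsilon$, the closed $2\Delta$-neighborhood of $I_\epsilon$ lies in $J_1$. If some $\alpha\in I_\epsilon$ were farther than $2\Delta$ from the list, then for large $n$, (5.5) would give

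$$U\ge\Gamma^*+2\epsilon-o(1)>v(\mathrm P)+\epsilon\ge LB+\epsilon.$$

Thus $T$ intervals of length $4\Delta$ cover $I_\epsilon$, which proves the bound. ∎

*Remark* 5.1. The results give no estimate of how large $n$ must be for a given $\epsilon$. They also do not cover negative correlation, numerators with nonzero mean, or outlying eigenvalues of $W$.

## Appendix A. Proof of Lemma 4.1.

For $z<z_*$, the number $y(z)$ is a root of

$$P_z(y)=y^3+(2\rho z-1)y+2z=2(1+\rho y)(z-\zeta(y)).$$

A multiple root of $P_z$ satisfies $z=y^3$ and $2\rho y^3+3y^2=1$. Then $1/y$ solves $s^3-3s=2\rho$, all of whose roots are real. So multiple roots occur only for real $z$, and the only positive one is $\alpha_*$. Therefore $y(z)$ continues analytically to $\Omega=\mathbb C\setminus[z_*,\infty)$, with continuous boundary values on both sides of the slit.

We have $y(z)\to\infty$ as $z\to\infty$ in $\Omega$. Indeed, $\zeta$ is bounded on each large circle $|y|=R$, so $|y(z)|\ne R$ for large $|z|$. The set of such $z\in\Omega$ is connected, and $y(z)\to\infty$ along the negative axis.

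For real $z>z_*$, the cubic $P_z$ is positive on $[0,\infty)$ and its roots sum to zero. It thus has one negative root and two nonreal roots with positive real part. The boundary values of $y(z)$ start at $\alpha_*>0$, so by continuity they are these nonreal roots.

Moreover, $y$ has no zero in $\Omega$, because $y=0$ forces $z=0$, whereas $y(0)=1$. The minimum principle for $\operatorname{Re}(1/y)$ now gives $\operatorname{Re}y>0$ on $\Omega$. The poles of $\varphi'$ have real part $-\rho\le0$. Hence $m_*=\varphi'\circ y$ is analytic on $\Omega$, is continuous up to each side of the slit, and tends to zero at infinity. Define

$$g(t)=\frac1\pi\operatorname{Im}m_*(z_*+t+i0),\qquad t>0.$$

Suppose $g(t)=0$, and put $z=z_*+t$. The number $m_0=m_*(z+i0)$ is real, and $y=y(z+i0)$ satisfies $\varphi(y)=m_0(y-z)$ and $\varphi'(y)=m_0$. So the nonreal number $y$ is a double root of

$$X^2-m_0(X-z)(1+2\rho X+X^2).$$

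This is a nonzero real polynomial of degree at most three, which cannot have a nonreal double root. Hence $g$ has constant sign.

Since $\zeta$ has a nondegenerate maximum at $\alpha_*$, $y(z_*-u)=\alpha_*+c\sqrt u+\cdots$ is a convergent real power series in $\sqrt u$. Integrating $m_*'/m_*=1/(y-z)$, which is (4.3), gives the real series

$$m_*(z_*-u)=m_*(z_*)\left(1-\frac u{\alpha_*-z_*}+c\,u^{3/2}+\cdots\right),\qquad c>0.$$

On the upper side of the slit, $u=-t-i0$ and $u^{3/2}=it^{3/2}$. Thus $g(t)\sim ct^{3/2}$, and $g$ is positive everywhere.

Finally, apply Cauchy's formula on a large disk with the slit removed. The contribution of the circle tends to zero, and the two sides of the slit give the stated integral for $u>0$. Monotone convergence extends it to $u=0$. ∎
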